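# A Short Regret Analysis For EXP-3-Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a short proof of the regret guarantee for EXP-3-Transfer, the policy-reuse algorithm of Mahmud, Hawasly, Rosman and Ramamoorthy. The proof bounds the growth of the algorithm's weights directly by the reward collected, with no second-order expansion and no variance term. Our contributions are the following. (i) For elimination parameter $\delta=0$, the case used to show that the algorithm solves the policy reuse problem, we prove the original theorem in full, with the constant $2.63$ replaced by $2.08$. (ii) For $\delta>0$, we show that each of the theorem's three assertions is false as printed. (iii) We prove a corrected theorem for every $\delta$, with the algorithm and its tuning unchanged, and show that its leading constant cannot be lowered.

## 1. Introduction

A reinforcement learning agent that has solved several Markov decision processes (MDPs) may try its old policies on a new one. Some of these *source* policies may be excellent and others useless, and the agent can tell only by spending episodes on them. It should earn nearly as much as the best source policy, and never much less than it would by learning from scratch.

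Mahmud et al. (2013) treat this as a bandit problem with one arm for each of $c$ source policies and one for Q-learning. Their algorithm, EXP-3-Transfer, adds to EXP-3 (Auer et al., 2002) a test, with confidence parameter $\delta$, that eliminates poor source policies. Their main theorem (Section 3.3 of their paper) bounds the normalized regret per episode, over $T$ episodes, by $2.63\sqrt{(c+1)\ln(c+1)/T}$. This bound supplies the cost function with which they cluster MDPs.

In this paper we give a shorter route to such a bound. Only one weight changes in an episode, and the exploration term in the sampling rule is large enough to bound that change by a multiple of the observed payoff. The total weight is therefore at most exponential in the total payoff. Comparing it with any single weight gives the regret bound.

We do not prove the theorem as printed for $\delta>0$, because it is false there. The regret conditional on a policy's survival can be linear in $T$. The claimed improvement from a small surviving set need not occur, and the test can err with probability much larger than $\delta$. We give a counterexample to each assertion and prove a corrected statement, which contains the original one when $\delta=0$. The positive result consists of Lemma 1 and Theorem 2 and does not depend on the counterexamples.

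### 1.1 Related Work

Two lines of work bear on ours: analyses of EXP-3, and bandits with a changing set of arms.

The analysis of Auer et al. (2002), which Mahmud et al. adapt, expands $e^u\le 1+u+(e-2)u^2$ and sums over the arms. It then bounds the linear and quadratic terms separately. This expansion remains in use, for instance in Guan and Xu (2026).

The closest work to ours is Audibert (2010, Appendix F). For EXP-3 without elimination, he bounds the second-order remainder through the function $(e^u-1-u)/u^2$ and offsets it against the exploration term. His bound already yields our constant when $\delta=0$, and the observation that exploration can pay for the remainder is his. Our simplification is that the remainder is never formed. A single estimate on the selected weight replaces the expansion, the sums over arms and the cancellation, and it applies unchanged when arms are removed.

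Rational and logarithmic bounds of a similar kind appear elsewhere. Audibert and Bubeck (2010) build one into a biased reward estimate, and Neu (2015) uses one to analyze implicit exploration. Zhang et al. (2026) apply $e^{-u}\le 1/(1+u)$ to loss estimates, retaining a second-order term. The well known short analysis of loss-based EXP-3 (Bubeck and Cesa-Bianchi, 2012) also has a second-order term, and it concerns a different algorithm.

Turning to changing sets of arms, regret over the rounds in which an arm is available is standard for sleeping bandits. Nguyen and Mehta (2024) bound it for other variants of EXP-3. Our treatment of the elimination test is the usual union bound for successive elimination (Even-Dar et al., 2006). Two of our counterexamples are instances of known effects: repeated testing destroys a fixed confidence level (Robbins, 1952), and conditioning on the outcome of a bandit run biases its estimates (Shin et al., 2020).

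### 1.2 Paper Organization

Section 2 fixes the model. Section 3 describes the algorithm, recalls the original theorem and gives our analysis. Section 4 states the counterexamples, and Section 5 concludes. Proofs not given in the text are in Appendix A.

## 2. Preliminaries

We write $\triangleq$ for a definition and $\mathbf 1_A$ for the indicator of an event $A$. There are $c\ge1$ source policies $\rho_1,\dots,\rho_c$. We set $K\triangleq c+1$ and let $\rho_K$ be Q-learning.

**The payoff model.** The target MDP has discount $\gamma$ and rewards in an interval of length $\Delta R$. Let $x_i(t)\in[0,1]$ be the discounted return of $\rho_i$ in episode $t$, after the affine normalization used by the algorithm. Multiplying any regret below by $\Delta R/(1-\gamma)$ restores the original units.

As in Mahmud et al., an adversary fixes the Q-learning payoffs $x_K(1),\dots,x_K(T)$ in advance. The source payoffs are i.i.d. across episodes and independent of the algorithm's randomization. The mean $v_i$ of $x_i(t)$ is the normalized value of $\rho_i$.

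**Two classical facts.** Let $\bar y_n$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $v$. Hoeffding's inequality (Hoeffding, 1963) states that
$$\Pr(|\bar y_n-v|>\epsilon)\le 2e^{-2n\epsilon^2}.$$
For fair coin flips, the law of the iterated logarithm (Khinchin, 1924) implies that $\limsup_n\sqrt n\,|\bar y_n-\tfrac12|=\infty$ almost surely. We need this second fact only for a counterexample.

## 3. The Policy Reuse Guarantee

In this section we first recall the algorithm and what was claimed for it. We then give the inequality on which our analysis rests, state the resulting theorem and compare it with the original.

### 3.1 EXP-3-Transfer And Its Original Guarantee

The algorithm has an exploration rate $\beta\in(0,1]$, a testing interval $l$ and a confidence parameter $\delta\in[0,1)$. Define
$$\eta\triangleq\frac\beta K,\qquad r(n)\triangleq\sqrt{\frac{\ln(2c/\delta)}{2n}}.$$

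> **Algorithm 1: EXP-3-Transfer (Mahmud et al., 2013)**
>
> Start with $C_1=\{1,\dots,K\}$ and all $w_i(1)=1$. For $t=1,\dots,T$:
>
> 1. With $W_t\triangleq\sum_{i\in C_t}w_i(t)$, draw $i_t\in C_t$ according to
> $$p_i(t)=(1-\beta)\frac{w_i(t)}{W_t}+\frac{\beta}{|C_t|}.$$
> 2. Run $\rho_{i_t}$ for one episode. For $i\in C_t$, set
> $$\hat x_i(t)=\frac{x_i(t)}{p_i(t)}\mathbf 1_{\{i=i_t\}},\qquad w_i(t+1)=w_i(t)\,e^{\eta\hat x_i(t)}.$$
> 3. Let $n_i$ be the number of runs of $\rho_i$ so far and $\mu_i$ their average payoff. If $l$ divides $t$, remove each source index $k\in C_t$ for which some source index $j\in C_t$ satisfies
> $$\mu_j-\mu_k>2\max\{r(n_j),r(n_k)\}.\tag{1}$$
> The indices that remain form $C_{t+1}$.

Policies that have not been run take no part in the test, and $\delta=0$ switches the test off. Throughout we use the original tuning of $\beta$, together with the following notation:
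$$S\triangleq\sqrt{\frac{K\ln K}{T}},\qquad \beta=\min\Big\{1,\frac{S}{\sqrt{e-1}}\Big\},\qquad G\triangleq\sum_{t=1}^Tx_{i_t}(t).$$

The original theorem measures performance by
$$\mathbb E_j[G]\triangleq\mathbb E_{R,P}\big[\,\mathbb E_{E3T}[\,G\mid j\in C_T]\,\big].$$
The inner expectation is over the algorithm's randomization and the outer one is over the payoffs. The conditioning event has positive probability, since the algorithm may select Q-learning in every episode. The theorem makes three assertions.

- **(A)** For each source policy $\rho_j$, $\;v_j-\mathbb E_j[G]/T\le\sqrt{e-1}\,(1+|C_T|/K)\,S$.
- **(B)** For each source policy $\rho_j$, $\;v_j-\mathbb E_j[G]/T\le2\sqrt{e-1}\,S\le 2.63\,S$.
- **(C)** With probability at least $1-\delta$, every source policy outside $C_T$ has strictly smaller value than some policy in $C_T$.

### 3.2 Analysis of EXP-3-Transfer

The following inequality holds on every run of the algorithm.

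**Lemma 1.** *Let $\beta<1$. For every $t\le T$ and every $j\in C_t$,*
$$(1-\beta)\sum_{s\le t}\hat x_j(s)\le\sum_{s\le t}x_{i_s}(s)+\frac{\ln K}{\eta}.$$

**Proof.** Let $w$, $p$ and $x$ be the weight, probability and payoff of the policy selected in episode $s$. Since $\eta x\le\beta/|C_s|$, we have $p-\eta x\ge(1-\beta)w/W_s>0$. Using $e^u\le1/(1-u)$ for $u<1$, the selected weight increases by
$$w\,(e^{\eta x/p}-1)\;\le\;\frac{w\,\eta x}{p-\eta x}\;\le\;\frac{\eta x}{1-\beta}\,W_s .$$
No other weight changes, so the update multiplies the total weight by at most $e^{\eta x/(1-\beta)}$. Elimination can only reduce the total, which starts at $K$. Hence
$$\exp\Big(\eta\sum_{s\le t}\hat x_j(s)\Big)=w_j(t+1)\le K\exp\Big(\frac{\eta}{1-\beta}\sum_{s\le t}x_{i_s}(s)\Big).$$
Take logarithms and multiply by $(1-\beta)/\eta$. ∎

Taking expectations leads to our main result.

**Theorem 2.** *Let $\kappa\triangleq e/\sqrt{e-1}<2.074$. For all $T$, $l$ and $\delta$, the following hold.*

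*(i) For every policy $\rho_j$, including Q-learning,*
$$\frac1T\,\mathbb E\sum_{t\le T:\;j\in C_t}\big(x_j(t)-x_{i_t}(t)\big)\le\kappa S .$$

*(ii) For every source policy $\rho_j$,*
$$v_j-\frac{\mathbb E_j[G]}{T}\le\kappa S+\Pr(j\notin C_T).$$
*The same bound holds with $\mathbb E[G]$ in place of $\mathbb E_j[G]$.*

*(iii) With probability at least $1-T\delta$, all source policies of maximal value are in $C_T$. On this event, every source policy outside $C_T$ has strictly smaller value than some policy in $C_T$.*

The short deduction from Lemma 1 is in Appendix A. Since Q-learning is never eliminated, part (i) rules out negative transfer for every $\delta$. The proofs of (i) and (ii) do not use the form of the test, only that it depends on past episodes. The next corollary records what is recovered of (A)–(C).

**Corollary 3.**

*(a) If $\delta=0$, then (A), (B) and (C) hold as stated, and the right sides of (A) and (B) may be replaced by $\kappa S$.*

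*(b) For every $\delta$, if $\rho_j$ is exempted from elimination, then (B) holds for $\rho_j$ with right side $\kappa S$.*

*(c) If $\delta\le\frac12T^{-3/2}$, then (B) holds for every source policy of maximal value. Moreover, $v_j-\mathbb E[G]/T\le2.5\,S$ for every source policy $\rho_j$.*

*(d) For every $\delta$, (C) holds if the test is run with $\delta/T$ in place of $\delta$.*

**Proof.** In (a) and (b) we have $\Pr(j\notin C_T)=0$, and in (a) also $|C_T|=K$. For (c), take $\rho_j$ of maximal value. Part (iii) and $K\ln K\ge2\ln2$ give $\Pr(j\notin C_T)\le1/(2\sqrt T)<0.425\,S$, and part (ii) applies. Statement (d) is part (iii). ∎

Case (a) is the one Mahmud et al. use to verify their definition of policy reuse. Case (b) matches the way their proof handles the conditioning: it treats $\rho_j$ as present throughout and leaves the sampling probabilities unchanged.

## 4. Limits of the Original Guarantee

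In this section we show that the differences between Theorem 2 and (A)–(C) cannot be removed. The source payoffs in each example come from a one-state MDP in which each source policy plays its own action. The Q-learning payoffs are chosen by the adversary, as the model permits. In every example $\delta\in(0,1)$ is arbitrary and fixed.

### 4.1 Conditioning on Survival

The event $\{j\in C_T\}$ depends on the algorithm's later choices, so conditioning on it need not leave $\hat x_j(t)$ unbiased.

**Proposition 4.** *Fix $K\ge500$ and $l=1$. Let $\rho_1$ always pay $1$, let $\rho_2$ always pay $2/3$, and let all other policies always pay $1/3$. As $T\to\infty$ through multiples of $4$,*
$$v_2-\mathbb E_2[G]/T\ge\tfrac16-o(1).$$

Since $S\to0$, this contradicts both (A) and (B). In particular, the last term of Theorem 2(ii) cannot be dropped. In this example, the likeliest way for $\rho_2$ to survive is for the algorithm to neglect both good policies.

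### 4.2 The Size of the Surviving Set

The factor $|C_T|$ in (A) comes from using the learning rate $\beta/|C_T|$ in the original proof, whereas the algorithm uses $\beta/K$. It is incorrect even when the conditioning has no effect.

**Proposition 5.** *Fix $K$ and let $l=T-1$. Let $\rho_1$ always pay $1$ and all other policies always pay $0$. Then $\rho_1$ is never eliminated. As $T\to\infty$, $\Pr(|C_T|=2)\to1$ and*
$$v_1-\frac{\mathbb E[G]}T\ge\Big(\frac{e-1/K}{\sqrt{e-1}}-o(1)\Big)S .$$

For $K\ge5$ this coefficient exceeds the value $\sqrt{e-1}\,(1+2/K)$ that (A) asserts. It tends to $\kappa$ as $K\to\infty$, so no smaller constant can replace $\kappa$ in Theorem 2.

### 4.3 The Confidence of the Test

The original proof of (C) applies Hoeffding's inequality at sample sizes selected by the data.

**Proposition 6.** *Let $c=2$ and $l=1$. Let $\rho_1$ have Bernoulli payoffs with mean $v_1$, let $\rho_2$ always pay $1/2$, and let Q-learning always pay $0$. If $v_1=1/2$, the probability of the event in (C) tends to $0$ as $T\to\infty$. Moreover, for each $\epsilon>0$ there is a $v_1>1/2$ such that $\Pr(1\notin C_T)\ge\frac12-\epsilon$ for all large $T$.*

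Thus the factor $T$ in Theorem 2(iii), though crude, cannot be replaced by a constant. The second statement shows that the failure of (C) is not caused only by ties.

## 5. Conclusion

In this paper we derived the regret bound for EXP-3-Transfer from one estimate on the selected weight. This proves the original theorem for $\delta=0$ and a corrected theorem for all $\delta$. For $\delta\le\frac12T^{-3/2}$, the function on which the clustering cost of Mahmud et al. is based remains a valid bound on the expected regret against every source policy.

One case is left for future work. Proposition 4 conditions on the survival of a suboptimal policy. We do not know whether (B) holds for a source policy of maximal value when $\delta>0$ is fixed and $T$ is large.

## Appendix A. Proofs

**Proof of Theorem 2.** Let $\tau$ be the last $t\le T$ with $j\in C_t$.

(i) If $\beta=1$, then $S>1$ and the claim is trivial. Let $\beta<1$. The event $\{t\le\tau\}=\{j\in C_t\}$ is determined before episode $t$. On this event, $\hat x_j(t)$ and $x_j(t)$ have the same expectation given the earlier episodes. Therefore $\mathbb E\sum_{t\le\tau}\hat x_j(t)=\mathbb E\sum_{t\le\tau}x_j(t)\le T$. Applying Lemma 1 at $t=\tau$ and taking expectations gives
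$$\mathbb E\sum_{t\le\tau}\big(x_j(t)-x_{i_t}(t)\big)\le\beta T+\frac{K\ln K}{\beta}=\Big(\frac1{\sqrt{e-1}}+\sqrt{e-1}\Big)ST=\kappa ST .$$

(ii) For a source policy, $x_j(t)$ has mean $v_j$ given the earlier episodes, so it may be replaced by $v_j$ in the last display. Let $A\triangleq\{j\in C_T\}$. On every run,
$$Tv_j-G\,\mathbf 1_A\le\sum_{t\le\tau}\big(v_j-x_{i_t}(t)\big)+T\,\mathbf 1_{A^c}.$$
This is an equality on $A$, and off $A$ it says $(T-\tau)v_j+\sum_{t\le\tau}x_{i_t}(t)\le T$. Hence
$$Tv_j-\mathbb E[G\mathbf 1_A]\le\kappa ST+T\Pr(A^c).$$
Since $G\ge0$, and conditioning divides by a probability, both $\mathbb E[G]$ and $\mathbb E_j[G]$ are at least $\mathbb E[G\mathbf 1_A]$.

(iii) We may assume $\delta>0$. The algorithm selects a policy before seeing the current payoffs, so the payoffs observed from a source policy $\rho_i$ form an initial segment of an i.i.d. sequence with mean $v_i$. For fixed $n$, Hoeffding's inequality shows that the average of the first $n$ terms is within $r(n)$ of $v_i$, except with probability $\delta/c$. By a union bound, with probability at least $1-T\delta$ this holds for all $i\le c$ and $n\le T$. On that event, (1) implies
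$$v_j\ge\mu_j-r(n_j)>\mu_k+r(n_k)\ge v_k ,$$
so no source policy of maximal value is removed. ∎

The remaining proofs concern the counterexamples. In each, $T$ is large enough that $\beta=S/\sqrt{e-1}<1$. Thus $\beta\to0$, while $\beta T\to\infty$ and $\eta T\to\infty$.

**Proof of Proposition 4.** Fix an integer $m$ with $2r(m)<1/3$. It does not depend on $T$. If two active source policies with different payoffs have each been run at least $m$ times, the test removes the worse one. The policy $\rho_1$ is never removed.

Let $A\triangleq\{2\in C_T\}$. Let $D$ be the event that $\rho_1$ or $\rho_2$ is run at least $m$ times in the first $3T/4$ episodes. Outside $D$,
$$G\le\tfrac13\cdot\tfrac{3T}4+2m+\tfrac T4=\tfrac T2+2m .$$
The payoffs are deterministic, so $\mathbb E_2[G]=\mathbb E[G\mid A]$. It therefore suffices to show that $\Pr(D\mid A)\to0$.

*A lower bound on $\Pr(A)$.* The event $A$ occurs if neither $\rho_1$ nor $\rho_2$ is ever run. As long as neither has been run, nothing is eliminated, $W_t$ is nondecreasing, and
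$$p_1(t)=p_2(t)=(1-\beta)/W_t+\eta\le1/K .$$
Suppose that in this situation $W_t\le1/\eta$ and some $i\ge3$ is selected. Since $w_i(t)\ge1$, we have $p_i(t)\le2w_i(t)/W_t$, and so
$$W_{t+1}-W_t\ge\frac{w_i(t)\,\eta}{3p_i(t)}\ge\frac{\eta}{6}W_t .$$
It follows that $W_t\ge\min\{1/\eta,\;K(1+\eta/6)^{t-1}\}$. Hence
$$p_1(t)\le a_t\triangleq2\eta+\frac{(1+\eta/6)^{1-t}}K,\qquad\sum_{t\le T}a_t\le\frac{2\beta T}K+\frac6\beta+\frac1K .$$
The conditional probability of avoiding both policies in episode $t$ is $1-2p_1(t)\ge e^{-4a_t}$, because $1-y\ge e^{-2y}$ on $[0,\frac12]$. Using $1/\beta=(e-1)\beta T/(K\ln K)$ and $K\ge500$, we obtain
$$\Pr(A)\ge\exp\Big(-1-\frac{\beta T}K\Big(8+\frac{24(e-1)}{\ln K}\Big)\Big)\ge e^{-1-\beta T/30}.\tag{2}$$

*An upper bound on $\Pr(A\cap D)$.* Call a source policy *fresh* in episode $t$ if it has been run fewer than $m$ times before $t$. Call episode $t$ *critical* if $2\in C_t$ and at least one of $\rho_1,\rho_2$ is not fresh. Both notions are determined by the earlier episodes.

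In a critical episode, choose a non-fresh policy among $\rho_1,\rho_2$. Every other active source policy has a different payoff from it, and so must be fresh, or the preceding test would have removed one of the pair. Since $C_t\supseteq\{1,2,K\}$, a fresh policy is selected with probability at least
$$\beta\,\frac{|C_t|-2}{|C_t|}\ge\frac\beta3 .$$

Among the first $t$ episodes, let $N_t$ count those in which a fresh policy is run, and let $M_t$ count the critical ones. By the last bound, $2^{-N_t}(1-\beta/6)^{-M_t}$ is a supermartingale starting at $1$. We always have $N_T\le cm$, and on $A\cap D$ we have $M_T\ge T/4$. Therefore
$$\Pr(A\cap D)\le2^{cm}(1-\beta/6)^{T/4}\le2^{cm}e^{-\beta T/24}.\tag{3}$$
Dividing (3) by (2) gives $\Pr(D\mid A)\le2^{cm}e^{1-\beta T/120}\to0$. ∎

**Proof of Proposition 5.** The policy $\rho_1$ has the largest possible average, so it is never removed. The first test follows episode $T-1$. Until then, each policy is selected with conditional probability at least $\eta$ in every episode. Since $\eta T\to\infty$, all counts tend to infinity in probability. With probability tending to $1$, the test therefore leaves $C_T=\{1,K\}$.

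Only $w_1$ ever changes. Put $q_t\triangleq w_1(t)/(w_1(t)+c)$. For $t<T$, convexity of the exponential gives
$$\frac{w_1(t+1)+c}{w_1(t)+c}=q_te^{\eta\hat x_1(t)}+1-q_t\ge e^{\eta q_t\hat x_1(t)}.$$
Given the earlier episodes, $\hat x_1(t)$ has mean $1$. Taking logarithms, summing and taking expectations, we get
$$\eta\sum_{t<T}\mathbb E\,q_t\le\mathbb E\ln\frac{w_1(T)+c}K\le\eta(T-1)-\ln K+c\,\mathbb E\frac1{w_1(T)} .$$

Write $p=p_1(t)$, so that $p\ge\eta$. Episode $t$ multiplies $1/w_1$ by a factor whose conditional mean is $1-p(1-e^{-\eta/p})$. This is at most $1-\eta/2$, since $1-e^{-u}\ge u/2$ on $[0,1]$. The last term above is thus at most $c(1-\eta/2)^{T-1}=o(1)$.

Finally, $\mathbb E[G]\le1+\sum_{t<T}\big((1-\beta)\,\mathbb E\,q_t+\eta\big)$, and so
$$T-\mathbb E[G]\ge\Big(1-\frac1K\Big)\beta T+(1-\beta)\frac{\ln K-o(1)}{\eta}-1 .$$
Substituting $\beta T=ST/\sqrt{e-1}$ and $(\ln K)/\eta=\sqrt{e-1}\,ST$ proves the claim. ∎

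**Proof of Proposition 6.** Consider first an auxiliary process that selects the three policies uniformly at random forever, and take $v_1=1/2$. Almost surely $n_1/n_2\to1$, and $n_1$ passes through every positive integer. By the law of the iterated logarithm, $\sqrt{n_1}\,|\mu_1-\frac12|$ is almost surely unbounded. The threshold in (1) is $O(n_1^{-1/2})$, so the test almost surely fires at some finite time.

Given $\epsilon>0$, choose $N$ so that it fires within $N$ episodes with probability greater than $1-\epsilon$. By the symmetry $x_1\mapsto1-x_1$, the probability that its first firing occurs within $N$ episodes and removes $\rho_1$ exceeds $\frac12-\frac\epsilon2$. This probability is a polynomial in $v_1$, so it still exceeds $\frac12-\epsilon$ for some $v_1>1/2$.

Now consider EXP-3-Transfer. Since $p_i(t)\ge\eta$, an episode multiplies a weight by at most $e$. For $t\le N$, every active policy therefore has $p_i(t)\ge(1-\beta)e^{-N}/3$. As $T\to\infty$, the exponents $\eta\hat x_i(t)$ for $t\le N$ tend to $0$ uniformly. Hence $p_i(t)\to1/3$ uniformly over these episodes, up to the first elimination.

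The law of the first $N$ episodes, stopped at the first elimination, thus converges to that of the auxiliary process. This proves the second statement. When $v_1=1/2$, any elimination violates the event in (C). Since $\epsilon$ was arbitrary, the first statement follows. ∎
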